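# When Can the Inner Loop Be Removed? Tight Oracle Complexity of Bilevel Optimization with a Smooth Hyperfunction

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an approximate second order stationary point of a function with $\rho$-Lipschitz Hessian and unit initial gap takes on the order of $K=\sqrt\rho\,\varepsilon^{-3/2}$ queries. Bi, Li, Hong and Zhang recently proposed a single loop method, SLCRN, with the same power of $\varepsilon$ for nonconvex-strongly-convex bilevel problems. We determine when the single level cost $K$ itself is attainable, and what the lower level costs when it is not.

We normalize the smoothness constants of both objectives and the initial gap to one. The lower level is $1/\kappa$-strongly convex with $\kappa\ge8$, and is solved at the initial point. The hyper-Hessian is $\rho$-Lipschitz, where $\varepsilon^3\lesssim\rho\le\min\{\kappa^3,1/\varepsilon\}$. With $\omega=\kappa^3\varepsilon/\rho$, the oracle complexity in unrestricted dimension is, up to absolute constants,

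$$
K\left[1+\sqrt\kappa\,\log\Big(1+\frac{\omega^{1/5}}{\sqrt\kappa}\Big)+\log\Big(1+\frac{\log(1/\varepsilon)}{\log(2+1/\omega)}\Big)\right].
$$

The lower bound holds for randomized algorithms that see derivatives of every order. The upper bound is attained deterministically with the same orders of derivatives as SLCRN. Within this range, a constant number of queries per outer iteration suffices if and only if $\omega\le\varepsilon^{\Omega(1)}$. We also show that SLCRN needs $\Omega(\kappa\varepsilon^{-3/2})$ iterations on this class, for every cubic parameter and every admissible stepsize.

## 1 Introduction

In a bilevel problem, the objective can be evaluated only after a second optimization problem has been solved. Hyperparameter tuning and leader-follower games are standard examples. We study the unconstrained nonconvex-strongly-convex (NCSC) problem

$$
\min_{x\in\mathbb R^m}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y), \tag{1.1}
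$$

where $g(x,\cdot)$ is strongly convex with modulus $\mu=1/\kappa$. Let $\rho$ be a Lipschitz constant for the Hessian of the hyperfunction $\Phi$. We use the following notions of solution.

**Definition 1.1 ($\varepsilon$-FOSP).** A point $x$ is an $\varepsilon$-first order stationary point if $\|\nabla\Phi(x)\|\le\varepsilon$.

**Definition 1.2 ($\varepsilon$-SOSP).** An $\varepsilon$-FOSP $x$ is an $\varepsilon$-second order stationary point if also $\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho\varepsilon}$.

Suppose the initial gap is one. If $\Phi$ could be queried directly, the Cubic Regularized Newton method (CRN) would find an $\varepsilon$-SOSP in $O(K)$ queries, where $K=\sqrt\rho\,\varepsilon^{-3/2}$ (Nesterov and Polyak, 2006). This is optimal (Carmon et al., 2020).

Bi et al. (2026) give two adaptations of CRN to (1.1). Their double loop method, DLCRN, keeps the outer count $O(K)$, but its inner loop has logarithmic length. Their single loop method, SLCRN, replaces that loop by one gradient step and one Newton step. Its analysis requires a cubic parameter of order at least $\kappa^3$, however small $\rho$ is. So the first method pays in inner steps and the second in outer steps.

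This raises the question of whether a method can avoid both costs, with $O(K)$ outer iterations and $O(1)$ queries in each. We answer it by determining the least possible cost per outer iteration.

### 1.1 Our Contributions

All results are under Assumptions 2.1–2.3 and in the parameter range (2.2). The dimension is unrestricted, and only oracle queries are counted.

- **Matching upper and lower bounds.** The complexity is $\Theta(K\mathcal I)$, where $\mathcal I$ is the bracket in the abstract (Theorems 3.2 and 4.6). No logarithmic factor is hidden. The lower bound covers randomized algorithms with derivatives of all orders, and holds even for finding an $\varepsilon$-FOSP. For example, take $\rho=1$ and $\kappa=\varepsilon^{-a}$, with $a>0$ fixed and $\varepsilon\to0$. There are four regimes.

| Conditioning | Optimal number of queries |
|---|---|
| $a<1/3$ | $\Theta(\varepsilon^{-3/2})$ |
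| $a=1/3$ | $\Theta(\varepsilon^{-3/2}\log\log(1/\varepsilon))$ |
| $1/3<a\le2$ | $\Theta(\kappa^{3/5}\varepsilon^{-13/10})$ |
| $a>2$ | $\Theta(\sqrt\kappa\,\varepsilon^{-3/2}\log(1/\varepsilon))$ |

- **A threshold for removing the inner loop.** The single level cost $O(K)$ is attainable exactly when $\kappa^3\varepsilon/\rho\le\varepsilon^{\Omega(1)}$ (Corollary 4.7). In that regime the conditioning of the lower level costs nothing. In the last regime of the table, the logarithm of the inner loop is unavoidable, even with Newton or tensor steps.

- **A lower bound for SLCRN.** For every cubic parameter and every stepsize up to $\kappa/4$, SLCRN needs $\Omega(\kappa\varepsilon^{-3/2})$ iterations on some instance with a quadratic lower level (Theorem 5.1). In the first regime of the table, it is therefore slower than optimal by a factor of order at least $\kappa$.

### 1.2 Related Work

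Apart from Bi et al. (2026), the closest work is F. Zhang et al. (2026). They determine, up to logarithms, the complexity of nonconvex-strongly-concave minimax problems with full Hessians. Their randomized lower bound places flat hidden chains in series and uses a quadratic amplifier. Our construction has the same overall architecture. Their class has no separate smoothness parameter for $\Phi$, and their bounds leave logarithmic factors undetermined. Those factors decide whether an inner loop can be removed. We obtain them from a lower level chain whose minimizer can be prescribed (Lemma 4.2), which yields the polynomial, logarithmic and doubly logarithmic costs together.

#### Minimax and Bilevel Optimization

Approximate hypergradients for (1.1) were analyzed by Ghadimi and Wang (2018), and saddle escape by Huang et al. (2025). Yang et al. (2026) find an SOSP with $O(\kappa^{5/2}\varepsilon^{-3/2})$ Hessians and $\tilde O(\kappa^3\varepsilon^{-3/2})$ gradients. These counts are $K$ and $\tilde O(\sqrt\kappa K)$ at the worst-case value $\rho\asymp\kappa^5$. For minimax problems, Zhou et al. (2026) obtain $\tilde\Theta(\kappa^{3/4}\varepsilon^{-3/2})$ at high accuracy. Wang et al. (2024) impose Hessian smoothness directly on the value function, as we do, but study first order oracles.

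Nested chains for first order lower bounds go back to Li et al. (2021) and S. Zhang et al. (2021). Chen et al. (2026) combine them with amplification by the lower level. Their bilevel instances have quadratic lower levels, which one Newton step solves.

#### High Order Methods for Single Level Optimization

Our outer chain is a variant of the one in Carmon et al. (2020). Hiding directions by flat regions and random rotations follows Woodworth and Srebro (2016). For a single convex problem and deterministic algorithms, the exponent $1/5$ and a doubly logarithmic lower bound appear in Arjevani et al. (2019).

Our algorithm is assembled from known parts: a fixed radius trust region step (see Shen et al., 2019), restarted optimal convex methods (Nesterov, 2004; Kovalev and Gasnikov, 2022), and local tensor steps (compare Doikov and Nesterov, 2022).

## 2 Finding Second Order Stationary Points: the Oracle Model

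Norms are Euclidean norms or the induced operator norms, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Approximate Hypergradient and Hyper-Hessian

At a point $(x,y)$, set

$$
v=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad P=\begin{pmatrix}I\\-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g\end{pmatrix},
$$

$$
G(x,y)=P^\top\nabla f,\qquad H(x,y)=P^\top\big(\nabla^2f-\nabla^3g[(0,v),\cdot,\cdot]\big)P. \tag{2.1}
$$

Derivatives without subscripts are joint derivatives in $(x,y)$. The matrix $H$ includes a $\nabla^3_{yyy}g$ term that is absent from the formula displayed by Bi et al. (2026). The two formulas agree at every point used in Section 5.

### 2.2 Assumptions and Complexity Measure

**Assumption 2.1.** We have $f\in C^2$ and $g\in C^3$. The derivatives $\nabla f,\nabla^2f,\nabla^2g,\nabla^3g$ have norm at most $1$, and $\nabla^2f,\nabla^3g$ are $1$-Lipschitz.

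**Assumption 2.2.** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex, where $\mu=1/\kappa$.

**Assumption 2.3.** The Hessian $\nabla^2\Phi$ is $\rho$-Lipschitz, $\Phi(0)-\inf\Phi\le1$, and $y^*(0)=0$.

Unit constants are obtained by dividing $f$ and $g$ by suitable numbers. The condition $y^*(0)=0$ leaves out the one-time cost of the first lower level solve. Bi et al. (2026) also list a bound on $\nabla g$. We omit it, since a strongly convex function on $\mathbb R^n$ has unbounded gradient.

Let $\mathcal F(\kappa,\rho)$ be the class of pairs $(f,g)$, in any dimensions, that satisfy these assumptions. A query at $(x,y)$ returns the derivatives of $f$ of orders $0$ to $2$ and those of $g$ of orders $0$ to $3$. In the lower bound, the instances are $C^\infty$ and a query returns all derivatives. Algorithms know $\kappa,\rho,\varepsilon$, and may query and output arbitrary points.

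Throughout, we assume

$$
\kappa\ge8,\qquad C_0\varepsilon^3\le\rho\le\min\{\kappa^3,1/\varepsilon\}, \tag{2.2}
$$

where $C_0$ is a sufficiently large absolute constant. In particular, $K\ge C_0^{1/2}$ and $\varepsilon\le C_0^{-1/4}$. Define

$$
D=\kappa\sqrt{\varepsilon/\rho},\qquad \omega=\kappa D^2=\kappa^3\varepsilon/\rho,\qquad \mathcal I=1+\mathcal I_{\rm far}+\mathcal I_{\rm near},
$$

$$
\mathcal I_{\rm far}=\sqrt\kappa\,\log\Big(1+\frac{\omega^{1/5}}{\sqrt\kappa}\Big),\qquad 
\mathcal I_{\rm near}=\log\Big(1+\frac{\log(1/\varepsilon)}{\log(2+1/\omega)}\Big).
$$

An outer step of length $\sqrt{\varepsilon/\rho}$ can move $y^*$ by $D$, while local tensor steps converge within distance about $\kappa^{-1/2}$ of $y^*$. The parameter $\omega$ is the squared ratio of these two lengths. By concavity of the logarithm,

$$
\log(1+\omega^{1/5})\le\mathcal I_{\rm far}\le\omega^{1/5}. \tag{2.3}
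$$

The following standard estimates are proved in Appendix A.

**Lemma 2.4.** Under Assumptions 2.1 and 2.2, the map $y^*$ is $\kappa$-Lipschitz. There is an absolute constant $C_1\ge1$ such that $\|G(x,y)-\nabla\Phi(x)\|$ and $\|H(x,y)-\nabla^2\Phi(x)\|$ are both at most $C_1\kappa^4\|y-y^*(x)\|$.

## 3 A Double Loop Trust Region Method

We use a trust region of fixed radius, so that every inner solve starts within distance $D$ of its solution. The inner solver maintains a bound $\tau$ on this distance.

> **Algorithm 1.** Set $r=\frac13\sqrt{\varepsilon/\rho}$, $\tau_*=\varepsilon^2/(108C_1\kappa^4)$ and $(x,y)=(0,0)$. Repeat:
>
> 1. Compute $G=G(x,y)$ and $H=H(x,y)$. Let $s$ minimize $G^\top s+\frac12s^\top Hs$ over $\|s\|\le r$. Let $\lambda\ge0$ be its multiplier, so that $(H+\lambda I)s=-G$.
> 2. Set $x\leftarrow x+s$. If $\lambda\le\rho r$, output $x$. Otherwise set $\tau\leftarrow D$.
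> 3. While $\kappa\tau^2>1/2$: starting from $y$, minimize $g(x,\cdot)$ to accuracy $\mu\tau^2/8$ in value, and set $\tau\leftarrow\tau/2$. Use the accelerated gradient method if $(\kappa\tau^2)^{1/5}\ge\sqrt\kappa$, and the third order method of Kovalev and Gasnikov otherwise.
> 4. While $\tau>\tau_*$: replace $y$ by the minimizer, within distance $\tau$ of $y$, of the cubic Taylor polynomial of $g(x,\cdot)$ at $y$. Set $\tau\leftarrow\kappa\tau^3$.

The next two results are proved in Appendix B.

**Proposition 3.1.** Assume (2.2) and $(f,g)\in\mathcal F(\kappa,\rho)$. If $\|y-y^*(x)\|\le D$ before Step 3, then Steps 3 and 4 use $O(\mathcal I)$ queries and end with $\|y-y^*(x)\|\le\tau_*$.

**Theorem 3.2.** Assume (2.2) and $(f,g)\in\mathcal F(\kappa,\rho)$. Algorithm 1 outputs an $\varepsilon$-SOSP after at most $162K+1$ outer iterations and $O(K\mathcal I)$ queries.

If $\omega\le1/2$, Step 3 is never executed, so the method propagates only Newton-type steps. This is consistent with the divergence example of Bi et al. (2026, Section 4.3), which starts far from $y^*$.

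Algorithm 1 solves each lower level problem to high accuracy and reuses nothing except the last point. The next section shows that, in the worst case, no cheaper inner scheme and no other outer method can save more than a constant factor.

## 4 A Matching Lower Bound

### 4.1 The Hard Instance

The hyperfunction will be a single level hard function with $T\asymp K$ hidden directions. Between consecutive directions we insert a chain of $N$ hidden lower level directions. An algorithm must traverse each chain to find the next upper level direction, although the chains leave no trace in $\Phi$.

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$
\Xi(t)=\int_0^t\Psi(t')\,dt',\qquad \zeta(z)=1-\Psi(\|z\|^2),\qquad \Lambda(t)=\frac\pi2+\arctan t.
$$

We use a small absolute constant $c_0\le1/2$ and a large absolute constant $B\ge1$. They are chosen in the order $c_0,B,C_0$. Put

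$$
\sigma=BD,\qquad \ell=\frac{8\sigma}{\kappa},\qquad \alpha=6\varepsilon\ell=\frac{48B}{K},\qquad T=\Big\lfloor\frac1{\pi\alpha}\Big\rfloor,\qquad \delta=BK^{-1/3}. \tag{4.1}
$$

For large $C_0$, we have $T\ge2$ and $T-1\ge cK$.

**Definition 4.1.** Given $a_0>a_1>\dots>a_N>0$ with $N\ge1$, write $h_j=a_{j-1}-a_j$ and $S_j=a_j+\dots+a_N$. The sequence is a *profile of length $N$* if

$$
a_0\le D,\qquad a_0S_1\le c_0D^2,\qquad a_N\ge\delta,\qquad S_j\le c_0\kappa\min\{h_j,h_j^3\}\quad(1\le j\le N).
$$

By convention, a profile of length $0$ always exists.

A profile defines a function of $(t,w)\in\mathbb R\times\mathbb R^N$:

$$
Q(t,w)=2\mu\sum_{j=1}^NS_jh_j\,\Xi\Big(\frac{w_{j-1}-w_j}{h_j}\Big),\qquad\text{where } w_0:=a_0\Psi(2t/\sigma). \tag{4.2}
$$

We call its summands *links*. Link $j$ vanishes until $w_{j-1}-w_j$ reaches $h_j/2$, and has constant slope $2\mu S_j$ once this difference reaches $h_j$. The first property hides the link. The second lets us prescribe the lower level solution.

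**Lemma 4.2.** If $c_0$ is small enough, the following hold for every profile with $N\ge1$.

1. $Q$ is Lipschitz and vanishes near the origin. Moreover, $\nabla^2Q\succeq-\frac\mu2I$ and $\|\nabla^kQ\|\le\frac18$ for $k=2,3,4$.
2. If $t\ge\sigma/2$ and $a=(a_1,\dots,a_N)$, then $\nabla Q(t,a)=(0,-2\mu a)$.

Let $J=(T-1)(N+1)+1$. Take orthonormal vectors $e_1,\dots,e_J\in\mathbb R^d$, and name them, in this order,

$$
u_1,\ v_{1,1},\dots,v_{1,N},\ u_2,\ v_{2,1},\dots,v_{T-1,N},\ u_T.
$$

The variables are $x\in\mathbb R^d$ and $y=(p,q,w)\in(\mathbb R^d)^3$. Write

$$
\xi=p/\sigma,\quad \xi_i=\langle u_i,\xi\rangle,\quad q_i=\langle u_i,q\rangle,\quad w_{i,j}=\langle v_{i,j},w\rangle,\quad \mathbf w_i=(w_{i,1},\dots,w_{i,N}).
$$

For radii $R\asymp\sqrt T$ and $R'\ge4\sigma R$, specified in Appendix C, set

$$
W(\xi)=\frac{R^2}4\sqrt{1+\|\xi\|^2/R^2},\qquad Z=\zeta\big((q,w)/R'\big).
$$

Let $\gamma_0=1$ and $\gamma_i=\Psi(\xi_i)\Psi(w_{i,N}/a_N)$ for $1\le i<T$. The hard instance is

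$$
\begin{aligned}
f(x,y)&=\alpha\Big[W(\xi)-Z\,\zeta(\xi/R)\sum_{i=1}^T\gamma_{i-1}\Lambda(\xi_i)\Big],\\
g(x,y)&=\mu\|y\|^2-\tfrac14\langle x,p+q\rangle+Z\sum_{i=1}^{T-1}Q(q_i,\mathbf w_i).
\end{aligned} \tag{4.3}
$$

If $N=0$, take $Q=0$ and $\gamma_i=\Psi(\xi_i)$.

The blocks $p$ and $q$ both amplify $x$. The upper level reads $p$ and the chains read $q$, so the chains never disturb $p$. The cutoffs prevent very large queries from revealing hidden directions.

**Proposition 4.3.** Assume (2.2), and suppose that a profile of length $N$ exists. For sufficiently large $R'$ and $d$, every pair (4.3) belongs to $\mathcal F(\kappa,\rho)$. For every randomized algorithm with at most $(T-1)(N+1)$ queries, there is such a pair on which it outputs an $\varepsilon$-FOSP with probability at most $1/4$.

It remains to find long profiles, which is an elementary problem about sequences.

### 4.2 Why Newton Steps Cannot Replace the Inner Loop

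If $\omega\ge1$, one outer step can move $y^*$ out of the region of fast local convergence. Geometrically decreasing profiles capture the cost of returning to that region.

**Lemma 4.4.** Assume (2.2) and $\omega\ge1$. There is a profile with $N+1\ge c\,\mathcal I_{\rm far}$.

### 4.3 A Bounded Number of Local Steps Is Not Always Enough

Even inside that region, a bounded number of steps only raises the normalized error to a bounded power. Profiles that decay doubly exponentially turn this observation into a lower bound.

**Lemma 4.5.** Assume (2.2) and $\omega\le1/\varepsilon$. There is a profile with $N+1\ge c\,\mathcal I_{\rm near}$.

### 4.4 Main Complexity Result

**Theorem 4.6.** There is an absolute constant $c>0$ for which the following holds under (2.2). Consider any randomized algorithm that makes at most $cK\mathcal I$ queries, each returning all derivatives of $f$ and $g$. There is a $C^\infty$ pair in $\mathcal F(\kappa,\rho)$ on which it outputs an $\varepsilon$-FOSP with probability at most $1/4$.

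Consequently, the deterministic and randomized complexities of finding an $\varepsilon$-FOSP or an $\varepsilon$-SOSP on $\mathcal F(\kappa,\rho)$ are all $\Theta(K\mathcal I)$. Here a randomized algorithm must succeed with probability at least $1/2$.

**Corollary 4.7.** Consider a sequence of parameters satisfying (2.2), with $\varepsilon\to0$. The complexity is $O(K)$ along this sequence if and only if there is a fixed $\eta>0$ such that eventually $\kappa^3\varepsilon/\rho\le\varepsilon^\eta$.

The proofs for this section are in Appendix C. If $\kappa$ and $\rho$ are fixed, the condition in Corollary 4.7 holds, in agreement with the $O(\varepsilon^{-3/2})$ rate of Bi et al. (2026). The additional factors arise when $\kappa^3/\rho$ is nearly as large as $1/\varepsilon$, or larger. We make no claim of tightness outside (2.2) or in fixed dimension.

## 5 A Worst-Case Example for SLCRN

In our notation, SLCRN with stepsize $\beta$ and cubic parameter $M$ performs

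$$
y_{k+1}=y_k-\beta\nabla_yg(x_k,y_k),\qquad 
\hat y_{k+1}=y_{k+1}-\nabla^2_{yy}g(x_k,y_{k+1})^{-1}\nabla_yg(x_k,y_{k+1}),
$$

$$
x_{k+1}\in x_k+\arg\min_s\Big\{G(x_k,\hat y_{k+1})^\top s+\tfrac12s^\top H(x_k,y_{k+1})s+\tfrac M6\|s\|^3\Big\}.
$$

The hyper-Hessian is evaluated at the lagging point $y_{k+1}$. In our example, the lag in one coordinate creates spurious negative curvature in the next. Following that curvature creates a new lag, and the process repeats.

**Theorem 5.1.** Assume (2.2), and let $M>0$ and $0<\beta\le\kappa/4$. There is a pair in $\mathcal F(\kappa,\rho)$ with quadratic $g$ on which none of the first $c\kappa\varepsilon^{-3/2}$ iterates of SLCRN, started at the origin, is an $\varepsilon$-FOSP. This holds however ties in the cubic subproblem are broken.

The range of $\beta$ contains the range $\beta\le2/(1+\mu)$ prescribed by Bi et al. (2026) for this class. The proof is in Appendix D.

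## Appendix A. Proof of Results in Section 2

**Proof of Lemma 2.4.** Differentiate $\nabla_yg(x,y^*(x))=0$ along a direction $s$. Writing $\dot y,\ddot y$ for the first two directional derivatives of $y^*$, we obtain

$$
(s,\dot y)=Ps,\qquad (\nabla^2_{yy}g)\,\ddot y=-\nabla^2(\nabla_yg)[Ps,Ps].
$$

The first identity gives $\|\dot y\|\le\kappa\|s\|$ and $\nabla\Phi(x)=G(x,y^*(x))$. The second gives

$$
\nabla^2\Phi(x)[s,s]=\nabla^2f[Ps,Ps]+\langle\nabla_yf,\ddot y\rangle=s^\top H(x,y^*(x))s.
$$

The matrix $(\nabla^2_{yy}g)^{-1}$ has norm at most $\kappa$ and is $\kappa^2$-Lipschitz. Hence $P$, $v$ and the middle factor of $H$ have norm $O(\kappa)$ and are $O(\kappa^2)$-Lipschitz. It follows that $G$ and $H$ are $O(\kappa^4)$-Lipschitz. ∎

## Appendix B. Proof of Results in Section 3

### B.1 Proof of Proposition 3.1

We use two published guarantees. Let $\psi$ be convex, with a minimizer within a known distance $\tau$ of the starting point, and let $\Delta>0$.

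- If $\nabla\psi$ is $1$-Lipschitz, the accelerated gradient method reaches $\psi-\min\psi\le\Delta$ in $O(1+(\tau^2/\Delta)^{1/2})$ queries (Nesterov, 2004, Theorem 2.2.2).
- If $\nabla^3\psi$ is $1$-Lipschitz, the optimal third order method does so in $O(1+(\tau^4/\Delta)^{1/5})$ queries (Kovalev and Gasnikov, 2022, Theorem 5).

Let $\psi=g(x,\cdot)$, with minimizer $y^*$. We show that $\|y-y^*\|\le\tau$ is preserved, and count queries.

*Step 3.* By strong convexity, accuracy $\mu\tau^2/8$ in value gives distance at most $\tau/2$. In pass $j=0,1,\dots$ we have $\kappa\tau^2=4^{-j}\omega>1/2$. The total cost is therefore at most

$$
C\sum_{j\ge0}\min\{\sqrt\kappa,(4^{-j}\omega)^{1/5}\}\le C\,\mathcal I_{\rm far}.
$$

Here we used $\sum_{j\ge0}\min\{1,4^{-j/5}t\}\le C\log(1+t)$ for all $t>0$.

*Step 4.* Now $\kappa\tau^2\le1/2$. Let $\psi_3$ be the Taylor polynomial, and let $y^+$ be its minimizer on the ball of radius $\tau$. This ball contains $y^*$, and on it

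$$
\|\nabla^2\psi_3-\nabla^2\psi\|\le\tau^2/2\le\mu/2,\qquad \|\nabla\psi_3-\nabla\psi\|\le\tau^3/6.
$$

Thus $\psi_3$ is $\mu/2$-strongly convex on the ball. Optimality gives $\langle\nabla\psi_3(y^+),y^*-y^+\rangle\ge0$, so

$$
\frac\mu2\|y^*-y^+\|^2\le\langle\nabla\psi_3(y^*),y^*-y^+\rangle\le\frac{\tau^3}6\|y^*-y^+\|.
$$

Hence $\|y^+-y^*\|\le\kappa\tau^3$, as required.

Each pass uses one query and cubes $\kappa\tau^2$, whose initial value is at most $\min\{1/2,\omega\}\le(2+1/\omega)^{-1/2}$. So $t$ passes suffice once

$$
3^t\log(2+1/\omega)\ge4\log(1/\tau_*).
$$

Since $\rho\le1/\varepsilon$, we have $\kappa^3\le\omega/\varepsilon^2$. Therefore $\log(1/\tau_*)\le C[\log(1/\varepsilon)+\log(2+\omega)]$. The number of passes is at most $C[1+\mathcal I_{\rm near}+\log(2+\omega)]$, which is $O(\mathcal I)$ by (2.3). ∎

### B.2 Proof of Theorem 3.2

At every execution of Step 1 we have $\|y-y^*(x)\|\le\tau_*$. This is true initially. After an outer step, the distance is at most $\tau_*+\kappa r\le D$, because $\kappa r=D/3$ and $D\ge\kappa\varepsilon$. Proposition 3.1 then restores the bound.

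By Lemma 2.4, both derivative errors are at most $\varepsilon^2/108$. Since $\rho r^2=\varepsilon/9$ and $\rho r\ge\varepsilon^2/3$,

$$
\|G-\nabla\Phi(x)\|\le\rho r^2/12,\qquad \|H-\nabla^2\Phi(x)\|\le\rho r/6.
$$

The trust region optimality conditions (Moré and Sorensen, 1983) are $(H+\lambda I)s=-G$, $H+\lambda I\succeq0$ and $\lambda(r-\|s\|)=0$.

If $\lambda\le\rho r$, Taylor's theorem gives

$$
\|\nabla\Phi(x+s)\|\le\big(1+\tfrac1{12}+\tfrac16+\tfrac12\big)\rho r^2\le\varepsilon,\qquad 
\lambda_{\min}(\nabla^2\Phi(x+s))\ge-\tfrac{13}6\rho r\ge-\sqrt{\rho\varepsilon}.
$$

So the output is an $\varepsilon$-SOSP.

If $\lambda>\rho r$, then $\|s\|=r$, and the model value is $-\frac12s^\top(H+\lambda I)s-\frac\lambda2r^2\le-\frac12\rho r^3$. Hence

$$
\Phi(x+s)-\Phi(x)\le\big(-\tfrac12+\tfrac1{12}+\tfrac1{12}+\tfrac16\big)\rho r^3=-\frac1{162K}.
$$

This can happen at most $162K$ times. Each iteration costs $O(\mathcal I)$ queries by Proposition 3.1. ∎

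## Appendix C. Proof of Results in Section 4

### C.1 Technical Lemmas

We repeatedly use the following consequence of the Cauchy–Schwarz inequality.

**(F)** Suppose that $n$ functions depend on disjoint sets of orthonormal coordinates, and that each has $k$th derivative bounded by $L_k$. Then their sum has gradient bounded by $\sqrt nL_1$, and $k$th derivative bounded by $L_k$ for $k\ge2$.

If only consecutive terms of a sum share coordinates, we apply (F) to the odd and even terms separately and lose a factor $2$.

**Proof of Lemma 4.2.** For $1\le k\le4$, the argument of $\Xi$ in link $j$ has $k$th derivative bounded by $Ch_j^{-k}$. For $j\ge2$ this holds because the argument is linear. For $j=1$ it follows from $h_1\le a_0\le\sigma$, which gives $a_0h_1^{-1}\sigma^{-k}\le h_1^{-k}$.

The derivatives of $\Xi$ of orders $1$ to $4$ are bounded. By the chain rule, the $k$th derivative of link $j$ has norm at most $C\mu S_jh_j^{1-k}$. Taking $k=1$ shows that $Q$ is Lipschitz. For $k=2,3,4$, the bound is at most $Cc_0$, since $\min\{h_j,h_j^3\}\le h_j^{k-1}$. By (F), $\|\nabla^kQ\|\le Cc_0$. Every link vanishes near the origin.

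As a function of $(w_0,\dots,w_N)$, $Q$ is convex, and $0\le\partial Q/\partial w_0\le2\mu S_1$. Also $|d^2w_0/dt^2|\le Ca_0/D^2$. Therefore

$$
\nabla^2Q\succeq-C\mu\frac{a_0S_1}{D^2}I\succeq-Cc_0\mu I.
$$

A small $c_0$ gives part 1.

If $t\ge\sigma/2$, then $w_0=a_0$ and $dw_0/dt=0$. At $w=a$, every argument of $\Xi$ equals $1$, and $\Xi'(1)=1$. With $S_{N+1}=0$, we get $\partial Q/\partial w_j=2\mu(S_{j+1}-S_j)=-2\mu a_j$. ∎

We next define the single level function underlying (4.3):

$$
E(\xi)=\Lambda(\xi_1)+\sum_{i=2}^T\Psi(\xi_{i-1})\Lambda(\xi_i),\qquad F(\xi)=W(\xi)-\zeta(\xi/R)E(\xi).
$$

We have $0\le E\le\pi T$. By (F), $\|\nabla E\|\le C_2\sqrt T$ for an absolute constant $C_2$, and $\|\nabla^2E\|,\|\nabla^3E\|\le C$. Fix $R=8(C_2+1)\sqrt T$.

**Lemma C.1.** The functions $W$ and $\zeta(\cdot/R)E$ have gradients bounded by $C\sqrt T$, and second and third derivatives bounded by $C$. Also $F(0)-\inf F\le\pi T$. If $\|\nabla F(\xi)\|<1/5$, then $\|\xi\|\le R$ and $\xi_T\ge1$.

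**Proof.** For $k=1,2,3$ we have $\|\nabla^kW\|\le CR^{2-k}$, and the $k$th derivative of $\zeta(\cdot/R)$ is bounded by $CR^{-k}$. The Leibniz rule gives the first claim. The second follows from $F(0)\le W(0)$ and $F\ge W(0)-\pi T$.

For the third claim, write

$$
\nabla F=\chi\xi-\zeta(\xi/R)\nabla E,\qquad 
\chi=\frac1{4\sqrt{1+\|\xi\|^2/R^2}}+\frac{2E}{R^2}\Psi'\Big(\frac{\|\xi\|^2}{R^2}\Big).
$$

Both terms of $\chi$ are nonnegative. If $\|\xi\|^2\ge R^2/2$, then $\|\nabla F\|\ge R/(4\sqrt3)-C_2\sqrt T\ge1$.

Otherwise $\zeta(\xi/R)=1$ and $\chi\in[1/5,1/4]$. Suppose that $\xi_T<1$, and let $j$ be the first index with $\xi_j<1$. The coefficient of $\Lambda(\xi_j)$ in $E$ is then $1$, and the next summand is nondecreasing in $\xi_j$. Hence

$$
\langle u_j,\nabla F\rangle\le\chi\xi_j-\frac1{1+\xi_j^2}.
$$

This is at most $-1/4$ if $|\xi_j|\le1$, and at most $-1/5$ if $\xi_j<-1$. ∎

### C.2 Proof of Proposition 4.3

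The estimates in Steps 1–3 are uniform in $d$ and in the orthonormal vectors.

**Step 1: the function $g$.** Let $\mathcal Q=\sum_iQ(q_i,\mathbf w_i)$. Its summands use disjoint coordinates. By Lemma 4.2, $\nabla^2\mathcal Q\succeq-\frac\mu2I$ and $\|\nabla^k\mathcal Q\|\le\frac18$ for $k=2,3,4$.

The function $\mathcal Q$ vanishes at the origin and has a Lipschitz constant $L$ that does not depend on $R'$. Thus $|\mathcal Q|\le LR'$ on the support of $Z$. For $R'\ge1$, the Leibniz rule gives

$$
\|\nabla^k(Z\mathcal Q)-Z\nabla^k\mathcal Q\|\le C(L+1)/R',\qquad k=2,3,4.
$$

Choose $R'$ so large that this is at most $\mu/2$. The quadratic part of $g$ has Hessian of norm at most $2\mu+\sqrt2/4<2/3$, and its $yy$ block is $2\mu I$. So $g$ satisfies Assumptions 2.1 and 2.2.

**Step 2: the function $f$.** First omit the factor $Z$. Regard the two terms in the bracket of (4.3) as functions of $(p/\sigma,w/a_N)$, or of $p/\sigma$ alone if $N=0$. The sum $\sum_i\gamma_{i-1}\Lambda(\xi_i)$ obeys the same bounds as $E$, up to absolute constants. As in Lemma C.1, each term therefore has gradient at most $C\sqrt T$, and second and third derivatives at most $C$.

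Both scales are at least $\delta$. Indeed, $a_N\ge\delta$ by definition, and $(\sigma/\delta)^3=\kappa^3/\rho\ge1$. By (4.1), the first three derivatives of each term of $f$ are bounded by

$$
\frac{C\alpha\sqrt T}{\delta}\le\frac C{\sqrt B},\qquad \frac{C\alpha}{\delta^2}\le\frac CB,\qquad \frac{C\alpha}{\delta^3}\le\frac C{B^2}.
$$

Choose $B$ so that these are at most $1/4$. The term multiplied by $Z$ is bounded, so the extra Leibniz terms caused by $Z$ tend uniformly to zero as $R'\to\infty$. Hence $f$ satisfies Assumption 2.1 for large $R'$.

**Step 3: the hyperfunction.** The block $p$ appears only in the quadratic part of $g$. Thus $p^*(x)=\kappa x/8$, and $\xi=x/\ell$ at the lower level solution. We claim that

$$
\Phi(x)=\alpha F(x/\ell). \tag{C.1}
$$

If $\|x\|>\ell R$, this holds because $\zeta(\xi/R)=0$.

Let $\|x\|\le\ell R$, and consider the minimization over $(q,w)$ with $Z$ replaced by $1$. Its objective is $\mu$-strongly convex and has gradient $(-x/4,0)$ at the origin. Its minimizer therefore has norm at most $\kappa\|x\|/4\le2\sigma R\le R'/2$. Near that point $Z=1$, so it is also the minimizer for $g$.

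The problem with $Z=1$ separates over the blocks $(q_i,\mathbf w_i)$. Block $i$ minimizes the strongly convex function

$$
\mu(q_i-\sigma\xi_i)^2+\mu\|\mathbf w_i\|^2+Q(q_i,\mathbf w_i).
$$

Suppose that $N\ge1$ and $\xi_i\ge1/2$. By Lemma 4.2(2), the minimizer is $(\sigma\xi_i,a)$, so $\Psi(w_{i,N}/a_N)=1$. If instead $\xi_i<1/2$, then $\Psi(\xi_i)=0$. In all cases $\gamma_i=\Psi(\xi_i)$ at the lower level solution, which proves (C.1).

By Lemma C.1, the gap of $\Phi$ is at most $\alpha\pi T\le1$. Its Hessian has Lipschitz constant at most $C\alpha/\ell^3\le C\rho/B^2$, which is at most $\rho$ for large $B$. Also $y^*(0)=0$. Thus $(f,g)\in\mathcal F(\kappa,\rho)$. Since $\alpha/\ell=6\varepsilon$, the same lemma shows that

$$
\|\nabla\Phi(x)\|\le\varepsilon\quad\Longrightarrow\quad\|x\|\le\ell R\ \text{ and }\ \langle e_J,x\rangle\ge\ell. \tag{C.2}
$$

**Step 4: what a query reveals.** Call the links in $g$ and the summands $\gamma_{i-1}\Lambda(\xi_i)$ in $f$ *terms*. The index of a term is the largest $k$ such that its formula involves $e_k$. Let $(f_t,g_t)$ be obtained by deleting all terms of index greater than $t$. This pair depends only on $e_1,\dots,e_t$.

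Let $\eta=\frac14\min\{\sigma,a_N,h_1,\dots,h_N\}$, or $\eta=\sigma/4$ if $N=0$. Call a query *$t$-blind* if every block $b\in\{p,q,w\}$ with $\|b\|\le R'$ satisfies $|\langle e_k,b\rangle|<\eta$ for all $k\ge t$. We claim that $(f,g)=(f_t,g_t)$ near every $t$-blind query.

If $\|q\|>R'$ or $\|w\|>R'$, then $Z$ vanishes nearby and the claim holds. Assume otherwise.

A link of index $k>t$ involves only coordinates along $e_{k-1}$ and $e_k$, both smaller than $\eta$ in absolute value. If it is the first link of its chain, its input $a_0\Psi(2q_i/\sigma)$ vanishes nearby. In either case, the argument of $\Xi$ is below $1/2$, so the link vanishes nearby.

Now consider $f$. If $\|p\|>R'$, then $\zeta(\xi/R)$ vanishes nearby. Otherwise, a summand of index $k>t$ contains a factor $\Psi(w_{i,N}/a_N)$, or $\Psi(\xi_i)$ if $N=0$, that reads the coordinate along $e_{k-1}$. Its argument is below $1/4$, so this summand also vanishes nearby. The claim follows.

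**Step 5: random directions.** Draw $e_1,\dots,e_J$ uniformly among orthonormal systems, independently of the algorithm's random seed. We may assume that the algorithm makes exactly $J-1$ queries. Consider the auxiliary run in which query $t$ is answered using $(f_t,g_t)$.

In this run, query $t$ is a function of the seed and $e_1,\dots,e_{t-1}$. Given these, each $e_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. For a block $b$ of that query with $\|b\|\le R'$, Chebyshev's inequality gives

$$
\Pr\big(|\langle e_k,b\rangle|\ge\eta\big)\le\frac{R'^2}{\eta^2(d-J)}.
$$

Likewise, the output is a function of the seed and $e_1,\dots,e_{J-1}$. It satisfies the conclusion of (C.2) with probability at most $R^2/(d-J)$.

If query $t$ is $t$-blind for every $t$, then Step 4 and induction show that the auxiliary and true runs coincide. The true run therefore succeeds with probability at most

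$$
\frac{3J^2R'^2/\eta^2+R^2}{d-J}.
$$

This is at most $1/4$ for large $d$. By averaging, the same bound holds for some fixed orthonormal system. ∎

### C.3 Proof of Lemmas 4.4 and 4.5

Both proofs use the identity

$$
\delta\sqrt\kappa=B\,\omega^{1/6}\varepsilon^{1/3}. \tag{C.3}
$$

**Proof of Lemma 4.4.** Put

$$
A=\frac2{c_0},\qquad \nu=\min\{\sqrt\kappa,\omega^{1/5}\}\ge1,\qquad \theta=\frac A\nu,\qquad a_j=\frac{D}{\sqrt\nu\,(1+\theta)^j},\qquad a_*=\frac{\nu^2}{A\sqrt\kappa}.
$$

Then $a_0/a_*=A\sqrt{\omega/\nu^5}\ge A\ge4$. Let $N$ be the largest index with $a_N\ge a_*$.

We check Definition 4.1 when $N\ge1$. We have $h_j=\theta a_j$ and $S_j\le a_{j-1}/\theta$. Thus $a_0\le D$ and $a_0S_1\le D^2/A\le c_0D^2$. Since $1+\theta\le2A$,

$$
\frac{S_j}{h_j}\le\frac{1+\theta}{\theta^2}\le c_0\nu^2.
$$

Now $\nu^2\le\kappa$, and $h_j\ge\theta a_*=\nu/\sqrt\kappa$ gives $\nu^2\le\kappa h_j^2$. Hence $S_j\le c_0\kappa\min\{h_j,h_j^3\}$.

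It remains to check that $a_*\ge\delta$. If $\nu=\omega^{1/5}$, then $a_*\sqrt\kappa=\omega^{2/5}/A$, which is at least (C.3) once $\varepsilon\le(AB)^{-3}$. If $\nu=\sqrt\kappa$, then $a_*\ge1/A$, which is at least $\delta$ once $K\ge(AB)^3$. Both conditions hold for large $C_0$.

Finally, maximality of $N$ gives $(N+1)\theta\ge\log(a_0/a_*)$. Therefore

$$
N+1\ge\frac\nu A\Big(1+\log\frac{\omega^{1/5}}\nu\Big)\ge\frac{\mathcal I_{\rm far}}A.
$$

The last step uses (2.3) if $\nu=\omega^{1/5}$, and $\log(1+t)\le1+\log t$ for $t\ge1$ otherwise. ∎

**Proof of Lemma 4.5.** Put

$$
b=\frac{c_0}{16}\min\{1,\sqrt\omega\},\qquad a_j=\frac{b^{4^j}}{\sqrt\kappa}.
$$

Let $N$ be the largest positive integer with $b^{4^N}\ge\varepsilon^{1/7}$, or $0$ if there is none.

Suppose that $N\ge1$. We have $a_j\le a_{j-1}/2$ and $a_j\le b\kappa a_{j-1}^3$. Hence $a_{j-1}/2\le h_j\le1$, and

$$
S_j\le2a_j\le16b\kappa h_j^3\le c_0\kappa\min\{h_j,h_j^3\}.
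$$

Also $S_1\le a_0\le c_0D$, which gives the first two conditions of Definition 4.1. By (C.3) and $\omega\le1/\varepsilon$, for large $C_0$ we have

$$
\delta\sqrt\kappa\le B\varepsilon^{1/6}\le\varepsilon^{1/7}\le a_N\sqrt\kappa.
$$

So the sequence is a profile.

In all cases $b^{4^{N+1}}<\varepsilon^{1/7}$, and $\log(1/b)\le C\log(2+1/\omega)$. Thus $\log(1/\varepsilon)/\log(2+1/\omega)\le C4^{N+1}$, which gives $\mathcal I_{\rm near}\le C(N+1)$. ∎

### C.4 Proof of Theorem 4.6 and Corollary 4.7

There is always a profile with $N+1\ge c\,\mathcal I$:

- If $\omega<1$, then $\mathcal I_{\rm far}\le1$ by (2.3), and Lemma 4.5 suffices.
- If $1\le\omega\le1/\varepsilon$, take the longer of the profiles from Lemmas 4.4 and 4.5.
- If $\omega>1/\varepsilon$, then $\mathcal I_{\rm near}\le\log\omega/\log2\le8\,\mathcal I_{\rm far}$ by (2.3), and Lemma 4.4 suffices.

Since $T-1\ge cK$, Proposition 4.3 gives the lower bound. Theorem 3.2 gives the matching upper bound. This proves Theorem 4.6.

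For the corollary, the complexity is $O(K)$ exactly when $\mathcal I$ is bounded. If $\omega\le\varepsilon^\eta$, then $\mathcal I\le2+\log(1+1/\eta)$. Conversely, if $\mathcal I_{\rm near}$ is bounded, then $2+1/\omega\ge\varepsilon^{-2\eta}$ for some fixed $\eta>0$. For small $\varepsilon$, this implies $\omega\le\varepsilon^\eta$. ∎

## Appendix D. Proof of Results in Section 5

**Proof of Theorem 5.1.** The symbols $\sigma,h,\nu,T$ and $e_i$ have local meanings in this appendix. For a small absolute constant $c_1\le1$, put

$$
\sigma=\frac{\sqrt\varepsilon}\kappa,\qquad h=c_1\kappa\sqrt\varepsilon,\qquad T=\Big\lfloor\frac h{1800\varepsilon^2}\Big\rfloor.
$$

For large $C_0$, we have $T\ge c\kappa\varepsilon^{-3/2}$. Let $x,y\in\mathbb R^{T+1}$ have coordinates $x^{(i)},y^{(i)}$ in the standard basis $e_0,\dots,e_T$. Take

$$
g(x,y)=\mu\|y\|^2-\tfrac14\langle x,y\rangle,\qquad \varphi(t)=-\frac{4\varepsilon}\nu\sin(\nu t),
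$$

with $\nu\in[16\varepsilon,220\varepsilon]$ chosen below. Then $y^*(x)=\kappa x/8$. The Newton step is exact, so SLCRN always uses the true hypergradient.

In both cases below, $\Phi(x)=\varphi(x^{(0)})$. This satisfies Assumption 2.3, since $|\varphi|\le1/4$ and $|\varphi'''|\le4\cdot220^2\varepsilon^3\le\rho$. For large $C_0$, the first three derivatives of $\varphi$ are also at most $1/2$ in absolute value.

Call $\nu x^{(0)}$ modulo $2\pi$ the *phase*. When the phase lies in $[0,1]$,

$$
-4\varepsilon\le\varphi'(x^{(0)})<-2\varepsilon,\qquad\varphi''(x^{(0)})\ge0.
$$

It suffices to keep the phase in $[0,1]$ for $T$ iterations. We use the fact that every global minimizer $s$ of the cubic subproblem satisfies (Nesterov and Polyak, 2006)

$$
(H+\lambda I)s=-G,\qquad H+\lambda I\succeq0,\qquad\lambda=M\|s\|/2. \tag{D.1}
$$

**Case 1: $M>h^2/(4\varepsilon)$.** Take $f=\varphi(x^{(0)})$ and $\nu=16\varepsilon$. While the phase is in $[0,1]$, (D.1) shows that each step is a positive multiple of $e_0$ of length at most $\sqrt{8\varepsilon/M}\le6\varepsilon/h$. The phase starts at $0$ and grows by at most $96\varepsilon^2/h\le1/T$ per step, as required.

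**Case 2: $M\le h^2/(4\varepsilon)$.** Let $s_*=\sqrt{8\varepsilon/M}$, which is at least $2\sigma$. If $16\varepsilon s_*\le1/2$, take $\nu=16\varepsilon$. Otherwise take the least $\nu\ge16\varepsilon$ with $\nu s_*\in2\pi\mathbb Z$. In that case $\nu\le16\varepsilon+2\pi/s_*\le220\varepsilon$.

Write $z=x-8\mu y$ for the lag, and set

$$
f(x,y)=\varphi(x^{(0)})-64c_1\sigma^3\sum_{i=1}^T\Big[1-\zeta\Big(\frac{z^{(i-1)}}\sigma\Big)\Big]\,\zeta\Big(\frac{x^{(i)}}\sigma\Big)\Big[1-\cos\frac{y^{(i)}}\sigma\Big].
$$

The sum vanishes when $z=0$, so $\Phi(x)=\varphi(x^{(0)})$. By (F), the second term of $f$ has its first three derivatives bounded by $Cc_1\sigma^2\sqrt T$, $Cc_1\sigma$ and $Cc_1$. Since $\sigma^4T\le1$, Assumption 2.1 holds for small $c_1$.

The first iteration has $G=-4\varepsilon e_0$ and $H=0$. It ends with $x=s_*e_0$ and $y=0$. We prove by induction that after iteration $i$, for $1\le i\le T+1$:

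1. $|x^{(j)}|\ge2\sigma$ for $j<i$, and $x^{(j)}=0$ for $j\ge i$;
2. $y^{(j)}=0$ for $j\ge i-1$;
3. $x^{(0)}>0$, and the phase lies in $[0,\frac12+\frac{i-1}{2T}]$.

This holds for $i=1$. Assume it for some $i\le T$.

The next gradient step multiplies $z$ by $1-2\mu\beta\ge1/2$. After it, $|z^{(i-1)}|\ge\sigma$, and all coordinates of $x,y,z$ with index at least $i$ are zero. Summands of $f$ with index below $i$ vanish near this point because of their second factor. Those with index above $i$ vanish near it because of their first factor. In summand $i$, the first two factors equal $1$ and have zero derivatives. Therefore

$$
G=\varphi'(x^{(0)})e_0,\qquad H=\varphi''(x^{(0)})e_0e_0^\top-h\,e_ie_i^\top,
$$

where we used $(\kappa/8)^2\cdot64c_1\sigma=h$.

By (D.1), $\lambda\ge h$. If $\lambda>h$, then $s$ is parallel to $e_0$ and $\|s\|\le4\varepsilon/\lambda$. This gives $\lambda^2\le2M\varepsilon\le h^2/2$, a contradiction. Hence $\lambda=h$ and $\|s\|=2h/M$. The step is supported on coordinates $0$ and $i$, and

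$$
0\le s^{(0)}\le\frac{4\varepsilon}h,\qquad |s^{(i)}|\ge\frac{2h}M-\frac{4\varepsilon}h\ge\frac{4\varepsilon}h\ge2\sigma.
$$

The phase grows by at most $880\varepsilon^2/h\le1/(2T)$. This completes the induction, so none of these iterates is an $\varepsilon$-FOSP. ∎
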